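\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[The Bridge Theorem for Stochastic Landmarks]
{A Short Proof of the Bridge Theorem\\ for Stochastic Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Arnaudon, Holm and Sommer which
represents a landmark diffusion, conditioned on its final positions, by a
weighted guided process. The drift may be unbounded and the momentum noise
degenerate. We assume locally Lipschitz coefficients, a bounded $C^2$ position
noise of full rank, locally bounded modifications of the guiding drift, and a
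position density which is bounded near the final time and is continuous and
positive at the target. As in the original statement, the two processes and the
conditioned law are taken to exist on the closed time interval. One Gaussian
integral shows that the weight, cut off in phase space, has an integrable
supremum. This replaces the heat kernel bounds, the law of the iterated
logarithm and the nonlinear comparison argument of Delyon and Hu. It also gives
convergence of the weight in $L^1$, which had been left open. With misprints
corrected, the limit formula holds for all bounded measurable functionals of
the path, and the formula with the terminal weight holds for all positive ones.
An example shows that the limit formula can fail for unbounded functionals.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this work is to simplify the justification of bridge sampling in
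stochastic shape analysis. In the model of Arnaudon, Holm and Sommer
\cite{AHS}, a shape is described by landmarks with positions $q$ and momenta
$p$, and only the positions are observed. Likelihood-based inference then
requires expectations conditioned on $q_T=v$. The main theorem of
\cite[Section 3.3]{AHS} computes them from a process which is guided towards
$v$ and weighted by a correction factor $\varphi_t$. Before time $T$, the two
processes are related by Girsanov's theorem. The difficulty is the limit
$t\to T$, in which the guiding drift is singular.

The method is due to Delyon and Hu \cite{DH}, who treated uniformly elliptic
diffusions. Their passage to the limit combines Aronson's bounds \cite{Aronson},
a law of the iterated logarithm for the guided process, a two-parameter family
of stopping times, comparison with a nonlinear differential equation, and
Novikov's criterion. Marchand \cite{Marchand} carried this argument over to
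partial observations. Other guiding terms are studied in \cite{SMZ,BMS,CMS}.
There, the limit is controlled by bounds on transition densities, or by
exhausting the path space with events on which the weight is bounded. For
elliptic equations, proposals with bounded weights were recently constructed in
\cite{RA}.

Landmark diffusions need not be elliptic, and \cite{AHS} replaces Aronson's
bounds by an assumption on the density. The proof given there changes the drift
three times and then integrates products of transition densities. It reaches
bounded continuous functions of finitely many times before $T$. Functionals of
the whole path, which appear in the statement, require control of $\varphi_t$
at the final time, and this question is left open in \cite{AHS}.

Here, we obtain the whole statement from one change of measure and one
estimate. The correction factor is a Girsanov density times a Gaussian kernel.
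The kernel solves the backward Kolmogorov equation up to an error whose mean is
$O((T-t)^{-1/2})$, which is integrable in time. After a cutoff in phase space,
this error controls both the drift and the quadratic variation of the weight,
so dominated convergence applies. The same bound is locally uniform in the
target, and this identifies the limit as the conditioned law. The argument uses
neither transition densities nor a rate at which the guided process approaches
$v$.

The change of measure, the Gaussian rescaling and the final use of Scheff\'e's
lemma are taken from \cite{DH}. The cancellation in the backward equation is
computed in \cite[Proposition 10]{DH}, and integrability of the remainder is
the starting point of Levi's parametrix method \cite[Chapter 1]{Friedman}. Our
contribution is to use this integrability directly, both to dominate the weight
and to identify its limit.

\subsection*{Plan of this work}
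Section~\ref{bridges} states the theorem and compares it with the version
printed in \cite{AHS}. The proof is in section~\ref{sampling}, and
section~\ref{outlook} lists some remaining questions. Appendix~\ref{doob},
which is not used in the proof, shows that under the density assumption of
\cite{AHS} the conditioned law may equally be defined by Doob's formula.

\section{Diffusion Bridges for Landmarks}\label{bridges}

\subsection{The Guided Process}

For $N$ landmarks in $\R^d$ with Hamiltonian $h$ and noise fields
$\sigma_1,\dots,\sigma_J$, the equations of \cite{AHS} are
\begin{align*}
 dq_i&=\partial_{p_i}h\,dt+\sum_l\sigma_l(q_i)\circ dW^l,\\
 dp_i&=-\partial_{q_i}h\,dt
       -\sum_l\partial_{q_i}\big(p_i\cdot\sigma_l(q_i)\big)\circ dW^l .
\end{align*}
Only their block structure will matter. Put $n=dN$, let $U\subset\R^n$ be open,
and consider on $S=U\times\R^n$ any It\^o equation for $X=(q,p)$ of the form
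\begin{equation}\label{sde}
 dX=b(X)\,dt+\Sigma(X)\,dW,\qquad
 b=\begin{pmatrix}b_q\\ b_p\end{pmatrix},\quad
 \Sigma=\begin{pmatrix}\Sigma_q(q)\\ \Sigma_p(q,p)\end{pmatrix},
\end{equation}
started at $(q_0,p_0)$. We write $\mathscr L$ for its generator. When
$\Sigma_q$ is surjective, we set $A=(\Sigma_q\Sigma_q^\top)^{-1}$, so that the
pseudo-inverse of $\Sigma_q$ is $\Sigma_q^\dagger=\Sigma_q^\top A$.

Fix a target $v\in U$, an approximation $\tilde b_q$ of $b_q$, and a prediction
$\phi_{t,T}:S\to\R^n$ of the final position. With
$\tilde b=b+\Sigma\Sigma_q^\dagger(\tilde b_q-b_q)$, the guided process
$\hat X=(\hat q,\hat p)$ starts at $(q_0,p_0)$ and solves, for $t<T$,
\begin{equation}\label{guided}
 d\hat X=\tilde b\,dt
 -\frac{\Sigma\Sigma_q^\dagger(\phi_{t,T}-v)}{T-t}\,dt+\Sigma\,dW .
\end{equation}
All three modifications of the drift lie in the range of $\Sigma$. Indeed, the
drift in \eqref{guided} is $b+\Sigma u$, where
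\begin{equation}\label{control}
 u=-\Sigma_q^\dagger\Big(\frac{q-v}{T-t}+c\Big),\qquad
 c=b_q-\tilde b_q+\frac{\phi_{t,T}-q}{T-t}.
\end{equation}

\subsection{The Bridge Theorem}

\begin{assumption}\label{coefficients}
The coefficients $b$ and $\Sigma$ are locally Lipschitz. The matrix $\Sigma_q$
is $C^2$, bounded, and surjective at every point of $U$. The function $c$ is
measurable and bounded on $[0,T)\times K$ for each compact $K\subset S$. The
solutions $X$ and $\hat X$ have paths in $\mathcal W=C([0,T],S)$.
\end{assumption}

\begin{assumption}\label{density}
For some $\delta>0$ and all $t\in[T-\delta,T]$, the position $q_t$ has a
density $\rho(t,\cdot)$. The function $\rho$ is bounded on
$[T-\delta,T]\times U$, and is continuous and positive at $(T,v)$.
\end{assumption}

Let $B_\epsilon$ be the closed ball of radius $\epsilon$ about $v$. By the law
of $X$ given $q_T=v$, we mean a probability measure $P_v$ on $\mathcal W$ whose
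expectation satisfies
\begin{equation}\label{conditioned}
 \E_v[F]=\lim_{\epsilon\to0}\E[F(X)\mid q_T\in B_\epsilon]
 \qquad\text{for all }F\in C_b(\mathcal W).
\end{equation}
By Lebesgue's differentiation theorem, a regular conditional distribution has
this property at almost every $v$ for the law of $q_T$. As in \cite{AHS}, the
conditioned law at the chosen target is taken as given.

\begin{theorem}\label{main}
Let Assumptions~\ref{coefficients} and \ref{density} hold. With $y=\hat q-v$
and all coefficients evaluated along $\hat X$, define $\varphi_t$ for $t<T$ by
\begin{equation}\label{weight}
\begin{split}
 \log\varphi_t={}&-\int_0^t\frac{y^\top A\,b_q}{T-s}\,ds
 -\int_0^t\frac{y^\top(dA)y+\sum_{i,j}d[A_{ij},y_iy_j]}{2(T-s)}\\
 &+\int_0^t(\Sigma_q^\dagger c)\cdot dW
 -\frac12\int_0^t|\Sigma_q^\dagger c|^2\,ds .
\end{split}
\end{equation}
Then
\begin{equation}\label{density-formula}
 \rho(T,v)=\frac{\sqrt{\det A(v)}}{(2\pi T)^{n/2}}\,
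 e^{-|\Sigma_q(q_0)^\dagger(q_0-v)|^2/(2T)}\,\lim_{t\to T}\E[\varphi_t].
\end{equation}
If $P_v$ is the law of $X$ given $q_T=v$, then $\varphi_t$ converges almost
surely and in $L^1$ to a limit $\varphi_T$, and for measurable
$f:\mathcal W\to\R$,
\begin{align}
 \E_v[f]&=\lim_{t\to T}\frac{\E[f(\hat X)\varphi_t]}{\E[\varphi_t]}
 &&\text{if $f$ is bounded,}\label{limit-formula}\\
 \E_v[f]&=\frac{\E[f(\hat X)\varphi_T]}{\E[\varphi_T]}
 &&\text{if $f\ge0$.}\label{terminal-formula}
\end{align}
\end{theorem}

\begin{remark}[The hypotheses]
In \cite{AHS}, $U=\R^n$ and global bounds are imposed on $\Sigma$, its
derivatives, $\Sigma_q^\dagger$, $\tilde b_q$ and $(\phi_{t,T}-q)/(T-t)$.
Assumption~\ref{coefficients} asks for less. This matters for landmarks, since
$\Sigma_p$ is linear in $p$ and $\Sigma_q$ loses rank where two landmarks
coincide. Assumption~\ref{density} follows from the density assumption of
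\cite{AHS}, recalled as Assumption~\ref{original} below, by taking for $g$ the
density of $X_{T/2}$.
\end{remark}

\begin{remark}[The printed formulas]
The constant in \eqref{density-formula} corrects a misprint in \cite{AHS}. So
does the factor $1/2$ on the covariation in \eqref{weight}, which agrees with
\cite{DH,Marchand}. The other terms of \eqref{weight} are those of \cite{AHS},
regrouped, provided that $b_q-\tilde b_q$ is there integrated against
$dW-\Sigma_q^\dagger(\phi_{s,T}-v)\,ds/(T-s)$. This is the noise for which
$\hat X$ solves the unguided equation with drift $\tilde b$.
\end{remark}

\begin{remark}[Unbounded functionals]
In \cite{AHS}, \eqref{limit-formula} is stated for every positive $f$. In that
generality it is false, and \eqref{terminal-formula} must be used instead. For
example, let $q$ be a real Brownian motion with unit drift and $p$ an
independent Brownian motion. Take $c=0$, $q_0=v=0$ and $T=2$. By
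Lemma~\ref{girsanov} below, the law of $\hat q$ at time $1$, weighted by
$\varphi_t$ with $1\le t<2$, has density proportional to $e^{-x^2+(2-t)x}$.
Under $P_v$, the corresponding density is proportional to $e^{-x^2}$. If $f$ is
the function $e^{x^2}/(1+x^2)$ of the position at time $1$, then $\E_v[f]$ is
finite, while $\E[f(\hat X)\varphi_t]=\infty$ for all $1\le t<2$.
\end{remark}

\section{Bridge Sampling}\label{sampling}

For $t<T$ and $q,w\in U$, write $r=T-t$ and $z=(q-w)/\sqrt r$, and define
\[
 k_w(t,q)=\frac{\sqrt{\det A(w)}}{(2\pi r)^{n/2}}\,e^{-z^\top A(q)z/2},
 \qquad
 H_w(t,q)=\frac{(1+|z|)^4}{\sqrt r}\,k_w(t,q).
\]
The prefactor in \eqref{density-formula} is $\gamma=k_v(0,q_0)$. With $u$
evaluated along $\hat X$, let
\[
 Z_t=\exp\Big(-\int_0^tu\cdot dW-\frac12\int_0^t|u|^2\,ds\Big).
\]
We fix a cutoff $\eta\in C_c^\infty(S)$ with $0\le\eta\le1$, and put
$\psi_w=\eta^2k_w$. The point $w$ ranges over a fixed ball
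$B_{\epsilon_0}\subset U$. Constants $C$ may depend on $\eta$, but not on $t$
or $w$.

The proof refers to two computations, which are carried out after it.
Lemma~\ref{girsanov} says that $Z_t$ turns $\hat X$ into $X$ on $[0,t]$ and that
$\gamma\varphi_t=Z_tk_v(t,\hat q_t)$. Lemma~\ref{kernel} contains the
properties of the Gaussian kernel.

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{girsanov} and \eqref{limits},
\begin{equation}\label{mass}
 \gamma\,\E[\varphi_t]=\E[k_v(t,q_t)]\longrightarrow\rho(T,v),
\end{equation}
which is \eqref{density-formula}.

\smallskip
\emph{Step 1: domination.} Let
$Y_t=Z_t\psi_v(t,\hat X_t)=\gamma\,\eta^2(\hat X_t)\varphi_t$. In It\^o's
product formula, the covariation with $Z$ cancels the extra drift $\Sigma u$,
leaving
\[
 dY=Z\,(\partial_t+\mathscr L)\psi_v\,dt+dM,\qquad
 dM=Z\,(\Sigma^\top\nabla\psi_v-\psi_vu)\cdot dW .
\]
Put $Y^*_t=\sup_{s<t}Y_s$ and $I=C\int_0^TZ_tH_v(t,\hat q_t)\,dt$. By
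\eqref{pointwise}, the drift part of $Y$ has total variation at most $I$, and
$[M]_t\le Y_t^*I$. By Lemma~\ref{girsanov} and \eqref{mean},
\[
 \E[I]=C\int_0^T\E[H_v(t,q_t)]\,dt<\infty .
\]
Let $\tau=\inf\{t:Y_t\ge j\}\wedge(T-1/j)$, so that $Y^*_\tau$ is bounded. The
Burkholder--Davis--Gundy inequality \cite[Chapter IV, \S4]{RY} states that
$\E\sup_{t\le\tau}|M_t|\le\beta\,\E\sqrt{[M]_\tau}$ with a universal constant
$\beta$. Hence
\[
 \E[Y^*_\tau]\le Y_0+\E[I]+\beta\,\E\sqrt{Y^*_\tau I}
 \le Y_0+\Big(1+\frac{\beta^2}2\Big)\E[I]+\frac12\E[Y^*_\tau].
\]
Absorbing the last term and letting $j\to\infty$ gives $\E[Y^*_T]<\infty$. In
particular, $[M]$ stays bounded almost surely, so $M$ converges as $t\to T$.
Thus $Y_t$ converges almost surely, and in $L^1$ by domination.

Now choose cutoffs $\eta_j\uparrow1$ such that each compact subset of $S$ lies
in some $\{\eta_j=1\}$. The range of a path of $\hat X$ is compact, so
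$\varphi_t$ has an almost sure limit $\varphi_T$. For every $\eta$, therefore,
\begin{equation}\label{local}
 Y_t\longrightarrow\gamma\,\eta^2(\hat X_T)\varphi_T\quad\text{in }L^1 .
\end{equation}

\smallskip
\emph{Step 2: identification.} Let $F:\mathcal W\to[0,1]$ be continuous and
depend only on the path up to a time $s<T$. Put
$m_t(w)=\E[F(X)\psi_w(t,X_t)]$. Since $\psi_w$ has compact support in space,
It\^o's formula, \eqref{pointwise} and \eqref{mean} give
\[
 |m_{t'}(w)-m_t(w)|\le C\sqrt{T-t},\qquad s\le t<t'<T .
\]
Average over $w\in B_\epsilon$, let $t'\to T$, and then let $\epsilon\to0$. The
average of $m_t$ tends to $m_t(v)$, because $k_w(t,q)$ is bounded and
continuous in $w$ for fixed $t$. By \eqref{limits}, the average of $m_{t'}$
tends first to
\[
 \frac{P(q_T\in B_\epsilon)}{|B_\epsilon|}\,
 \E\big[F(X)\eta^2(X_T)\mid q_T\in B_\epsilon\big],
\]
and then, by \eqref{conditioned}, to $\rho(T,v)\E_v[F\eta^2(X_T)]$. This number
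is thus within $C\sqrt{T-t}$ of $m_t(v)=\E[F(\hat X)Y_t]$. Letting $t\to T$ and
using \eqref{local}, we find
\[
 \rho(T,v)\,\E_v[F\eta^2(X_T)]
 =\gamma\,\E[F(\hat X)\eta^2(\hat X_T)\varphi_T].
\]
Monotone convergence along $\eta_j$ removes the cutoff. The functions $F$ are
closed under products, include $1$, and generate the Borel $\sigma$-algebra of
$\mathcal W$. Hence
\[
 \rho(T,v)\,\E_v[f]=\gamma\,\E[f(\hat X)\varphi_T]
 \qquad\text{for all measurable }f\ge0 .
\]
The case $f=1$ reads $\gamma\E[\varphi_T]=\rho(T,v)$, and
\eqref{terminal-formula} follows. Together with \eqref{mass}, it also gives
$\E[\varphi_t]\to\E[\varphi_T]$. By Scheff\'e's lemma,
$\varphi_t\to\varphi_T$ in $L^1$, which proves \eqref{limit-formula}.
\end{proof}

The first of the two lemmas is the change of measure of \cite{DH}, applied once
to the whole of $u$.

\begin{lemma}\label{girsanov}
Let Assumption~\ref{coefficients} hold and let $t<T$. For every measurable
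$F\ge0$ depending only on the path up to time $t$,
\[
 \E[F(\hat X)Z_t]=\E[F(X)].
\]
Moreover, $\gamma\varphi_t=Z_tk_v(t,\hat q_t)$.
\end{lemma}

\begin{proof}
Exhaust $S$ by relatively compact open sets, with exit times $\tau_j$. Up to
$t\wedge\tau_j$, the function $u$ is bounded. By Girsanov's theorem, $\hat X$
solves \eqref{sde} up to that time under the measure with density
$Z_{t\wedge\tau_j}$. Locally Lipschitz coefficients give uniqueness in law for
the stopped equation, so
$\E[F(\hat X)Z_t;\tau_j(\hat X)>t]=\E[F(X);\tau_j(X)>t]$. The first claim
follows as $j\to\infty$.

For the second, we have $dy=(b_q-c-y/r)\,dt+\Sigma_q\,dW$ and
\[
 d(y^\top Ay)=2y^\top A\,dy+n\,dt+d\Lambda,\qquad
 d\Lambda=y^\top(dA)y+\sum_{i,j}d[A_{ij},y_iy_j].
\]
Consequently,
\begin{align*}
 d\log k_v(t,\hat q_t)&=\frac{y^\top Ay}{2r^2}\,dt
   -\frac{y^\top A(b_q-c)}{r}\,dt-\frac{y^\top A\Sigma_q\,dW}{r}
   -\frac{d\Lambda}{2r},\\
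 d\log Z_t&=\Big(\frac yr+c\Big)^{\!\top}A\Sigma_q\,dW
   -\frac12\Big(\frac yr+c\Big)^{\!\top}A\Big(\frac yr+c\Big)dt .
\end{align*}
The sum of these two lines is the differential of \eqref{weight}.
\end{proof}

\begin{lemma}\label{kernel}
Under Assumptions~\ref{coefficients} and \ref{density}, for $t<T$ and
$w\in B_{\epsilon_0}$,
\begin{gather}
 |(\partial_t+\mathscr L)\psi_w|\le CH_w,\qquad
 |\Sigma^\top\nabla\psi_v-\psi_vu|^2\le C\psi_vH_v,\label{pointwise}\\
 \E[H_w(t,q_t)]\le C(T-t)^{-1/2}.\label{mean}
\end{gather}
As $t\to T$, for $0<\epsilon\le\epsilon_0$,
\begin{equation}\label{limits}
 \E[k_v(t,q_t)]\to\rho(T,v),\qquad
 \int_{B_\epsilon}k_w(t,q_t)\,dw\to\mathbf 1_{B_\epsilon}(q_T),
\end{equation}
the second limit holding almost surely and boundedly.
\end{lemma}

\begin{proof}
On the support of $\eta$, the functions $b$, $\Sigma$, $c$, $A$ and the first
two derivatives of $A$ are bounded. There, $\ell=\log k_w$ satisfies
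\begin{gather*}
 \partial_t\ell=\frac{n-z^\top Az}{2r},\qquad
 \nabla_q\ell=-\frac{Az}{\sqrt r}+O(|z|^2),\\
 \nabla_q^2\ell=-\frac Ar+O\Big(\frac{|z|}{\sqrt r}+|z|^2\Big).
\end{gather*}
Since $\Sigma_q\Sigma_q^\top=A^{-1}$, the terms of order $1/r$ cancel in
\[
 \frac{(\partial_t+\mathscr L)k_w}{k_w}
 =\partial_t\ell+b_q\cdot\nabla_q\ell
 +\frac12\operatorname{tr}(A^{-1}\nabla_q^2\ell)
 +\frac12|\Sigma_q^\top\nabla_q\ell|^2 .
\]
As $r\le T$, the rest is $O(r^{-1/2}(1+|z|)^4)$. The terms of
$\mathscr L\psi_w$ in which $\eta$ is differentiated contain at most one
derivative of $k_w$, so they too are $O(H_w)$. This proves the first bound in
\eqref{pointwise}. For $w=v$, \eqref{control} gives
$u=-\Sigma_q^\top Az/\sqrt r+O(1)$. Hence
\[
 \Sigma^\top\nabla\psi_v-\psi_vu
 =\eta k_v\big(2\Sigma^\top\nabla\eta+\eta(\Sigma_q^\top\nabla_q\ell-u)\big)
 =\eta k_v\,O(1+|z|^2),
\]
which proves the second.

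Because $\Sigma_q$ is bounded, $k_w\le Cr^{-n/2}e^{-\lambda|z|^2}$ on all of
$U$, for some $\lambda>0$. Thus $H_w$ is bounded for $t\le T-\delta$. For
larger $t$, the substitution $q=w+\sqrt r\,z$ yields
\[
 \E[H_w(t,q_t)]\le\frac{C\sup\rho}{\sqrt r}
 \int_{\R^n}(1+|z|)^4e^{-\lambda|z|^2}\,dz ,
\]
and \eqref{mean} follows. For \eqref{limits}, substitute $q=v+\sqrt r\,z$ in
the first integral and $w=q_t-\sqrt r\,z$ in the second. Both integrands are
then at most $Ce^{-\lambda|z|^2}$. They converge to a Gaussian probability
density in $z$, multiplied by $\rho(T,v)$ and by $\mathbf 1_{B_\epsilon}(q_T)$,
respectively. The latter requires $q_T\notin\partial B_\epsilon$, which holds
almost surely since $q_T$ has a density.
\end{proof}

\section{Discussion and Outlook}\label{outlook}

The kernel depends only on the positions, so the degeneracy of the momentum
noise played no role. The choices of $\tilde b_q$ and $\phi_{t,T}$ entered only
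through a local bound on $c$. Formula \eqref{terminal-formula} answers the
question, raised after the theorem in \cite{AHS}, of whether the limit may be
taken inside the expectations.

We have not addressed how to verify non-explosion, Assumption~\ref{density} or
the existence of the conditioned law at a prescribed target for particular
landmark kernels. Nor have we estimated the variance of the sampler. Weights of
Delyon--Hu type can have infinite variance even for elliptic equations
\cite[Proposition 5.6]{RA}, so this would require further hypotheses.

\appendix

\section{Conditioning by Transition Densities}\label{doob}

The theorem of \cite{AHS} does not specify how the null event $q_T=v$ is
conditioned on, but its proof describes the conditioned law by transition
densities. We check here that this reading leads to the same conclusions as
\eqref{conditioned}. The following hypotheses are all made in \cite{AHS}.

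\begin{assumption}\label{original}
We have $U=\R^n$ and $\Sigma\in C^2$. From every starting point $x$, the
solution of \eqref{sde} exists on $[0,T]$ and has a density at positive times,
with $q$-marginal $\mathbb P(x;q,t)$. For each $g\in L^1(\R^{2n})$, the function
$\rho_g(t,q)=\int g(x)\mathbb P(x;q,t)\,dx$ is continuous on
$(0,T]\times\R^n$. For each $s\in(0,T]$, it is bounded on some strip
$[s-\delta,s]\times\R^n$ with $\delta>0$.
\end{assumption}

\begin{proposition}
Let Assumptions~\ref{coefficients}--\ref{original} hold. Let $Q$ be a
probability measure on $\mathcal W$ such that
\[
 \rho(T,v)\,\E_Q[F]=\E[F(X)\,\mathbb P(X_s;v,T-s)]
\]
whenever $0<s<T$ and $F$ is a bounded measurable function of the path up to
time $s$. Then the conclusions of Theorem~\ref{main} hold with $Q$ in place of
$P_v$.
\end{proposition}

We write $\Pi_r$ for the semigroup of \eqref{sde}, and $D_R$ for the closed
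ball of radius $R$ about the origin of $\R^{2n}$. Integrals with no indicated
measure are Lebesgue integrals in $x$.

\begin{proof}
Neither \eqref{mass} nor Step 1 used $P_v$. For $F$ as above, let $g$ be the
density of $X_s$ weighted by $F(X)$. The Markov property and the rescaling used
for \eqref{limits} give
\begin{equation}\label{early}
 \gamma\,\E[F(\hat X)\varphi_t]=\int\rho_g(t-s,q)k_v(t,q)\,dq
 \longrightarrow\rho(T,v)\,\E_Q[F].
\end{equation}
It suffices to show that $\gamma\E[\varphi_T]\ge\rho(T,v)$. Indeed,
\eqref{mass} and the lemmas of Fatou and Scheff\'e then give convergence in
$L^1$, and \eqref{early} identifies the limit.

Let $g$ now be a finite version of the density of $X_{T/2}$. For $s>T/2$, put
\[
 \Gamma_s=\Big\{g(X_{T/2})\le R,\ \max_{[0,s]}|X|\le R\Big\}.
\]
Take $\eta=1$ on $D_{R+1}$ and $G_t=(1-\eta^2)k_v(t,\cdot)$. For $s<t<T$ with
$s$ near $T$, the Markov property and Lemma~\ref{adjoint} below give
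\[
 \E[G_t(X_t);\Gamma_s]\le C\int_{D_R}\Pi_{t-s}G_t
 \le C(T-s)\int_{D_{R+3}}\Pi_{r_0}G_t\le C(T-s),
\]
with $C$ independent of $s$ and $t$. The last inequality is
Assumption~\ref{original} for the indicator of $D_{R+3}$, together with
$\int k_v\,dq\le C$. By \eqref{early} and \eqref{local},
\[
 \rho(T,v)Q(\Gamma_T)\le\lim_{t\to T}\E[k_v(t,q_t);\Gamma_s]
 \le\gamma\,\E[\varphi_T]+C(T-s).
\]
Let $s\to T$, and then $R\to\infty$, so that $Q(\Gamma_T)\to1$.
\end{proof}

\begin{lemma}\label{adjoint}
Under Assumptions~\ref{coefficients} and \ref{original}, for each $R>0$ there
are $C$ and $r_0\in(0,T]$ such that, for bounded measurable $G\ge0$,
\[
 \int_{D_R}\E_x\Big[G(X_r);\max_{[0,r]}|X|\le R\Big]dx\le C\int_{D_R}G,
 \qquad r\le T,
\]
where $\E_x$ refers to the process started at $x$. If $G=0$ on $D_{R+1}$, then
also
\[
 \int_{D_R}\Pi_rG\le Cr\int_{D_{R+3}}\Pi_{r_0}G,\qquad r\le r_0 .
\]
\end{lemma}

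\begin{proof}
The formal adjoint $\mathscr L^*$ has locally bounded coefficients. For a
compactly supported $C^{1,2}$ function $\zeta_r(x)$ on $[0,T]\times\R^{2n}$,
\begin{equation}\label{weak}
 \int\zeta_r\,\Pi_rG=\int\zeta_0\,G
 +\int_0^r\!\!\int(\partial_s\zeta_s+\mathscr L^*\zeta_s)\,\Pi_sG\;ds .
\end{equation}
For $b,\Sigma,G\in C_c^\infty$, this is the backward Kolmogorov equation
integrated by parts. For general coefficients, truncate and mollify them. The
approximations of $\mathscr L^*\zeta$ converge in $L^1$, and those of $\Pi_sG$
converge pointwise and boundedly, since $X$ does not explode. The monotone
class theorem extends \eqref{weak} to bounded measurable $G$.

For the first claim, we may suppose that $G=0$ outside $D_R$. We may also
multiply $b$ and $\Sigma$ by a smooth function equal to $1$ on $D_{R+1}$ and
$0$ outside $D_{R+2}$. For the modified equation, $\Pi_rG$ vanishes outside
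$D_{R+2}$. Taking a time-independent $\zeta$ equal to $1$ on that ball,
\eqref{weak} and Gronwall's lemma give $\int\Pi_rG\le C\int G$.

For the second, return to the original coefficients and take $\zeta=\theta^3$,
where
\[
 \theta=\big((R+2)^2+\kappa r-|x|^2\big)_+,\qquad r\le r_0=\min(T,1/\kappa).
\]
This function is supported in $D_{R+3}$ and is at least $1$ on $D_{R+1}$. The
only term of $\mathscr L^*\zeta$ without a factor $\theta^2$ is
$3\theta|\Sigma^\top\nabla\theta|^2\ge0$. Thus
$\partial_r\zeta+\mathscr L^*\zeta\ge(3\kappa-C)\theta^2$ with $C$ independent
of $\kappa$. For large $\kappa$, \eqref{weak} shows that $\int\zeta_r\Pi_rG$ is
nondecreasing, whence
\[
 \int_{D_{R+1}}\Pi_rG\le C\int_{D_{R+3}}\Pi_{r_0}G,\qquad r\le r_0 .
\]
Now apply \eqref{weak} to a time-independent smooth $\zeta$ with
$\mathbf 1_{D_R}\le\zeta\le\mathbf 1_{D_{R+1}}$. The term $\int\zeta G$
vanishes, and the preceding bound applied to the last term gives the claim.
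\end{proof}

\end{document}
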